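\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Hedging Without a Clock:\\ The Small-Loss Regret of NormalHedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NormalHedge computes its weights from the current regrets alone. It does not count rounds, accumulate variances, or know the range of the losses. The parameter-free algorithms known to adapt to small losses keep some such extra record. We ask whether this is necessary, and how well NormalHedge does without it.

We show that with $N$ actions and a learner's loss of at most $L$, where $L\ge\ln^2N$, the worst-case regret of the unmodified NormalHedge to the top $\epsilon$-quantile is $\Theta(\sqrt{L\ln(1/\epsilon)\ln\ln N})$. Thus it adapts to small losses, but misses the optimal rate by a factor of $\sqrt{\ln\ln N}$. We then give an algorithm that uses no more information than NormalHedge and has regret at most $(1+o(1))\sqrt{2L_\epsilon\ln(1/\epsilon)}+O(\ln(e/\epsilon))$, where $L_\epsilon$ is the loss of the quantile and the $o(1)$ term vanishes with $\epsilon$. The leading constant is optimal among all algorithms, and no term depends on $N$ or on the number of rounds.
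\end{abstract}

\section{Introduction}

This paper concerns decision-theoretic online learning (DTOL)~\cite{FS97}. In each round a learner spreads its weight over $N$ actions and pays the weighted average of their losses. Chaudhuri, Freund and Hsu~\cite{CFH09} proposed comparing the learner with the action ranked $\epsilon N$-th by total loss. Their algorithm, NormalHedge, keeps this \emph{regret to the top $\epsilon$-quantile} below $O(\sqrt{t\ln(e/\epsilon)}+\ln^2N)$ for every $\epsilon$ and every time $t$.

NormalHedge has a second property, which has received less attention. Its weights are a fixed function of the vector of regrets, and they do not change when that vector is multiplied by a positive number. We call such an algorithm \emph{clock-free}. A clock-free algorithm cannot tell how long it has been playing, how much it has lost, or in what units the losses are measured.

The authors of~\cite{CFH09} asked for a parameter-free algorithm whose regret scales with the loss of the comparator instead of with $t$, and they noted that potential-based analyses like theirs do not directly give this. The question was answered by AdaNormalHedge~\cite{LS15} and Squint~\cite{KvE15}. Both give every action its own clock, which records how much the regret to that action has fluctuated.

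We ask whether the clocks are needed. \emph{Does NormalHedge itself adapt to small losses? Can any clock-free algorithm do so optimally?}

For the first question we find the exact order of growth. If the learner's total loss is at most $L$, where $L\ge\ln^2N$, then for $\epsilon\le1/2$ the worst-case regret of NormalHedge to the top $\epsilon$-quantile is
\[
\Theta\left(\sqrt{L\,\ln\frac1\epsilon\,\ln\ln N}\right).
\]
The factor $\ln\ln N$ appears even in the regret to the median action. It counts the different speeds at which the weights of NormalHedge can change, and an adversary can exploit each speed separately. The proof of the upper bound also shows that the term $\ln^2N$ in the original guarantee can be deleted.

The answer to the second question is yes. NormalHedge's potential is essentially a sum of exponential potentials, one for each learning rate. Taking a suitable root of each summand makes them all change at the same speed. We call the resulting clock-free algorithm RootHedge. For losses in $[0,1]$, at all times and for all $\epsilon$, its regret to a quantile with loss $L_\epsilon$ is at most
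\[
A_\epsilon\sqrt{L_\epsilon}+A_\epsilon^2,\qquad\text{where } A_\epsilon=\sqrt{2\ln(1/\epsilon)}+O\bigl(\ln(2+\ln(1/\epsilon))\bigr).
\]
This matches the leading constant of Hedge tuned with advance knowledge of both $L_\epsilon$ and $\epsilon$. The earlier parameter-free small-loss bounds we know of have larger constants and terms that grow with $t$, although they use more information.

Section~\ref{sec:alg} defines the two algorithms. Section~\ref{sec:example} describes the losses that are hard for NormalHedge, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:analysis} states the results and derives them from a few lemmas, which are proved in Section~\ref{sec:proofs}.

\section{Algorithms}\label{sec:alg}

\subsection{Setting}

There are $N\ge2$ actions. In round $t$ the learner picks a distribution $p_t$, action $i$ receives a loss $\ell_{i,t}\in[0,1]$, and the learner pays $\ell_{A,t}=\sum_ip_{i,t}\ell_{i,t}$. We write $L_{i,t}$ and $L_{A,t}$ for the cumulative losses and $R_{i,t}=L_{A,t}-L_{i,t}$ for the regrets. For $\epsilon\in\{1/N,2/N,\dots,1\}$, let $L_{\epsilon,t}$ be the $\epsilon N$-th smallest of the $L_{i,t}$, and let $\Reg_{\epsilon,t}=L_{A,t}-L_{\epsilon,t}$.

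Scalar functions act on vectors coordinatewise, and $\av{y}=\frac1N\sum_iy_i$ is the average over actions. All constants, including those in $O(\cdot)$, are absolute.

\subsection{NormalHedge}

Both algorithms follow the template in Figure~\ref{fig:alg}. It takes a level $\kappa>1$ and a convex, differentiable, coordinatewise non-decreasing potential $\Phi:\mathbb R^N\to\mathbb R$. We require that $\Phi(0)\le1$, and that $\Phi(sR)\to\infty$ as $s\to\infty$ whenever $\max_iR_i>0$. The \emph{scale} of a regret vector $R$ is
\begin{equation}\label{eq:gauge}
\sigma(R)=\inf\{\sigma>0:\Phi(R/\sigma)\le\kappa\}.
\end{equation}
If $\max_iR_i>0$, this is the unique solution of $\Phi(R/\sigma)=\kappa$, and $\nabla\Phi(R/\sigma)\neq0$ by convexity. Otherwise it is zero. Every algorithm of this form is clock-free.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
Start with $R_0=0$ and uniform $p_1$. In round $t=1,2,\dots$:
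\begin{enumerate}
\item Play $p_t$, observe the losses, and set $R_{i,t}=R_{i,t-1}+\ell_{A,t}-\ell_{i,t}$.
\item Compute $\sigma_t=\sigma(R_t)$ from~\eqref{eq:gauge}, and let $c_t=\sigma_t^2$.
\item Set $p_{t+1}\propto\nabla\Phi(R_t/\sigma_t)$. If $\sigma_t=0$, take $p_{t+1}$ uniform.
\end{enumerate}
\end{minipage}}
\caption{The template shared by NormalHedge and RootHedge.}
\label{fig:alg}
\end{figure}

NormalHedge~\cite{CFH09} is the case
\[
\Phi(x)=\av{\phi(x)},\qquad\phi(x)=\exp([x]_+^2/2),\qquad\kappa=e,
\]
where $[x]_+=\max\{x,0\}$. We will often use the function
\[
g(x)=(1+[x]_+^2)\,\phi(x).
\]
It equals $1$ for $x\le0$. For $x>0$ it equals $\phi''(x)$ and satisfies
\begin{equation}\label{eq:logg}
x\le(\ln g)'(x)\le x+1.
\end{equation}

\subsection{RootHedge}

We have $e^{x^2/2}=(2\pi)^{-1/2}\int_{\mathbb R}e^{\theta x-\theta^2/2}\,d\theta$. So, apart from the truncation at zero, NormalHedge adds up the quantities $\langle e^{\theta x-\theta^2/2}\rangle$. RootHedge adds up their $\theta$-th roots:
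\begin{equation}\label{eq:root}
\Phi(x)=\int_0^\infty\av{e^{\theta x-\theta^2/2}}^{1/\theta}\mu(\theta)\,d\theta,\qquad\mu(\theta)=\frac2{(1+\theta)^3},\qquad\kappa=e^8.
\end{equation}
Here $\mu$ is a probability density with mean $1$. The function $\langle e^{\theta x}\rangle^{1/\theta}$ is increasing and log-convex in $x$, and it lies between $N^{-1/\theta}e^{\max_ix_i}$ and $e^{\max_ix_i}$. Hence $\Phi$ meets the requirements above. Differentiating under the integral gives the weights at $x=R/\sigma$:
\begin{equation}\label{eq:weights}
p_i=e^{-8}\int_0^\infty\frac{e^{\theta x_i}}{\sum_je^{\theta x_j}}\av{e^{\theta x-\theta^2/2}}^{1/\theta}\mu(\theta)\,d\theta.
\end{equation}
Like NormalHedge, RootHedge is unaffected if every action is replicated the same number of times. Unlike NormalHedge, it gives every action positive weight, and its line search involves a one-dimensional integral.

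\section{An Illustrative Example}\label{sec:example}

We now describe the losses behind our lower bound, beginning with the idea. The loss of NormalHedge is an average under the weights $\phi'(x_i)$, where $x=R/\sigma$. The growth of $c_t$ is governed by the weights $\phi''(x_i)$. A small group of actions with $x_i\approx b\gg1$ can hold most of the second kind of weight and little of the first. A unit loss for this group then costs the learner little, yet raises $c_t$ by a constant.

To stay ahead of a learner that loses $L$, the group can take only about $L$ unit losses. So one group contributes about $L$ to $c_t$. Several groups contribute more only if they take turns holding the weight $\phi''$. The weight of a group at height $b$ changes at a speed proportional to $b$. If the heights grow geometrically, the fast groups can be moved out of the way of a slow one, and they recover almost at once. As heights are at most $\sqrt{2+2\ln N}$, there is room for order $\ln\ln N$ groups.

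Here is the construction. Let $b_k=4^{k+3}$, and let $J\ge1$ satisfy $g(b_J)\le N$. Group $0$, the \emph{base}, has $\lceil N/2\rceil$ actions. For $1\le k\le J$, group $k$ has $\lceil N/g(b_k)\rceil$ actions. Writing $\pi_k$ for the fraction of actions in group $k$, we have
\[
1/2\le\pi_0\le2/3,\qquad1\le\pi_kg(b_k)\le2\quad(1\le k\le J).
\]
These fractions sum to less than one. The remaining actions are \emph{idle} and always receive loss $1$. In each round the adversary \emph{hits} some groups, giving their actions loss $1$; the other groups receive loss $0$.

Let $R^{(k)}$ be the regret to group $k$, and let $x^{(k)}=R^{(k)}/\sigma$. For $k\ge1$ we measure the position of the group by
\[
z_k=b_k\,(x^{(k)}-b_k).
\]
The adversary keeps a pointer $j\in\{1,\dots,J,\infty\}$, initially $\infty$, and plays each round as follows.
\begin{enumerate}
\item If some $k<j$ has $z_k\ge k+1$, move the pointer to the smallest such $k$.
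\item Let $S=\{k:j\le k\le J,\ z_k>2j-k\}$. If $S$ is non-empty, hit the groups in $S$. Otherwise hit the base and reset $j$ to $\infty$.
\end{enumerate}
We call this the \emph{sweeping strategy}. Since NormalHedge is deterministic, it defines a fixed sequence of losses. Lemma~\ref{lem:sweep} shows that, once the scale is large, it raises $c_t$ by order $J$ per unit of the learner's loss. The example is asymptotic, and we have not tried to make it work for moderate $N$.

\section{Related work}\label{sec:related}

Clock-free strategies go back to Blackwell~\cite{Bla56}. They include regret matching and polynomial weights~\cite{HM01,CBL03}, whose exponent has to be tuned to $N$. As far as we know, NormalHedge is the only earlier clock-free algorithm shown to have regret of order $\sqrt{t\ln(e/\epsilon)}$ for all quantiles at once, up to an additive term.

That additive term, $\ln^2N$, was removed by changing the algorithm. The methods of~\cite{CV10,LS14,OP16,NBCOR21} all use the round number and the range of the losses. Luo and Schapire~\cite{LS14} point to the dependence on $N$ as an obstacle to using NormalHedge with infinitely many actions. Theorem~\ref{thm:upper} shows that in the bound in terms of $t$, the dependence came from the analysis.

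Hedge has small-loss bounds when its learning rate is tuned~\cite{FS97}. The tuning can be done online and without knowing the range~\cite{CBMS07,dRvEGK14}, but it depends on $N$. The results closest to Theorem~\ref{thm:root} are listed below. For Squint and Squint+L we have converted the second-order bound using $\sum_t(\ell_{A,t}-\ell_{i,t})^2\le L_A+L_i$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
Algorithm & Leading term & Range unknown & Clock-free\\\hline
AdaNormalHedge~\cite{LS15} & $\sqrt{6L_\epsilon(\ln(1/\epsilon)+\ln\ln t)}$ & no & no\\
Squint~\cite{KvE15} & $\sqrt{8L_\epsilon(\ln(1/\epsilon)+\ln\ln t)}$ & no & no\\
Squint+L~\cite{MKvE19} & $\sqrt{16L_\epsilon(\ln(1/\epsilon)+\ln\ln t)}$ & yes & no\\
NormalHedge (Theorems~\ref{thm:upper},~\ref{thm:lower}) & $\Theta(\sqrt{L_\epsilon\ln(1/\epsilon)\ln\ln N})$ & yes & yes\\
RootHedge (Theorem~\ref{thm:root}) & $\sqrt{2L_\epsilon\ln(1/\epsilon)}$ & yes & yes
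\end{tabular}
\end{center}
The first three algorithms have further guarantees, for instance on stochastic losses, which we do not claim for RootHedge. Orabona~\cite{Ora26} removes the $\ln\ln t$ term from the data-independent bound for Squint. Restarting whenever the loss doubles is another standard way to avoid such terms, but it costs a constant factor and needs a clock.

Freund, Harvey, Portella, Qi and Wang~\cite{FHPQW26} analyze a variant of NormalHedge whose starting time is set from $N$ and the range. They show that its scale grows by the second moment of the instantaneous regrets under the curvature of the potential, and Luo~\cite{Luo26} proves a similar bound for a variant of Squint. Our Lemma~\ref{lem:round} is a two-sided version of this fact for the original algorithm, and it builds on the Taylor expansion in~\cite{CFH09}. In such quantile bounds the curvature weights cannot be replaced by the learner's own weights~\cite{MZ21}. Our contribution is to determine how large the curvature-weighted sum can be in terms of the loss.

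RootHedge uses familiar ingredients. Integrating over learning rates comes from~\cite{CV10,KvE15}, and the Gaussian identity that connects this with NormalHedge is noted in~\cite{FHPQW26}. Equation~\eqref{eq:weights} can be read as a master copy of Hedge over copies with different rates, an arrangement already discussed in~\cite{CFH09}. Our proof uses the mix loss, as in~\cite{dRvEGK14}. The new point is that all the rates are read off the regret vector, and that the resulting scale never exceeds the learner's loss. RootHedge also has regret $(1+o(1))\sqrt{(t/2)\ln(1/\epsilon)}$ at all times. For the best action, this constant was obtained earlier, with a smaller lower-order term, by Cai et al.\ (as reported in~\cite{CD26}).

\section{Analysis}\label{sec:analysis}

\subsection{Main results}

The first two theorems determine the small-loss behavior of NormalHedge.

\begin{theorem}\label{thm:upper}
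There is a constant $C$ such that, for all $N$, all loss sequences and all $t$, NormalHedge satisfies
\[
c_t\le C\min\Bigl\{t,\ L_{A,t}\ln\bigl(2+\min\{L_{A,t},\ln N\}\bigr)\Bigr\}.
\]
Consequently, for all $\epsilon$, with $K=\ln(e/\epsilon)\ln(2+\ln N)$,
\[
\Reg_{\epsilon,t}\le O\bigl(\sqrt{t\ln(e/\epsilon)}\bigr)\qquad\text{and}\qquad\Reg_{\epsilon,t}\le O\bigl(\sqrt{L_{\epsilon,t}K}+K\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are constants $C,\gamma>0$ such that for all $N\ge C$ and $L\ge C$ there is a loss sequence, of some length $T$, on which NormalHedge has
\[
L_{A,T}\le L\qquad\text{and}\qquad c_T\ge\gamma L\ln\min\{L,\ln N\}.
\]
If $L\ge\ln^2N$, then on this sequence, for all $\epsilon\le1/2$ simultaneously,
\[
\Reg_{\epsilon,T}\ge\gamma\sqrt{L\,\ln(1/\epsilon)\,\ln\ln N}.
\]
\end{theorem}

Since $L$ can be arbitrarily large, no additive function of $N$ can replace the factor $\ln\ln N$. The third theorem shows that a clock-free algorithm need not pay this factor.

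\begin{theorem}\label{thm:root}
For all $N$, all loss sequences and all $t$, RootHedge satisfies $c_t\le\min\{t/4,\ L_{A,t}\}$. Consequently, for all $\epsilon$,
\[
\Reg_{\epsilon,t}\le\min\Bigl\{\tfrac12A_\epsilon\sqrt t,\ \ A_\epsilon\sqrt{L_{\epsilon,t}}+A_\epsilon^2\Bigr\},
\]
where $A_\epsilon=\theta_\epsilon+3\ln(2+\theta_\epsilon)+8$ and $\theta_\epsilon=\sqrt{2\ln(1/\epsilon)}$.
\end{theorem}

No algorithm can improve either leading constant, by the standard argument of~\cite{CBFH97}. Take independent Bernoulli$(\beta)$ losses, and let $t\to\infty$ and then $N\to\infty$. Every learner has expected regret $(1+o(1))\sqrt{2\beta(1-\beta)t\ln N}$ to the best action, whose expected loss is at most $\beta t$. Now take $\beta=1/2$ or $\beta\to0$.

\begin{corollary}\label{cor:range}
Run RootHedge on arbitrary real losses. Let $s_\tau=\max_i\ell_{i,\tau}-\min_i\ell_{i,\tau}$, let $s=\max_{\tau\le t}s_\tau$, and let $\bar L_{\epsilon,t}=L_{\epsilon,t}-\sum_{\tau\le t}\min_i\ell_{i,\tau}$. Then
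\[
\Reg_{\epsilon,t}\le\min\Bigl\{\tfrac12A_\epsilon\sqrt{\textstyle\sum_{\tau\le t}s_\tau^2},\ \ A_\epsilon\sqrt{s\bar L_{\epsilon,t}}+sA_\epsilon^2\Bigr\}.
\]
\end{corollary}

\subsection{Regret bounds from the scale}

When we discuss a single round, $R,\sigma,c$ are the values before the round and $R',\sigma',c'$ are the values after it. The loss vector is $\ell$, the learner's loss is $a$, and $r=R'-R$, so that $r_i=a-\ell_i$. For NormalHedge, the next two lemmas are essentially in~\cite{CFH09}.

\begin{lemma}\label{lem:mono}
For NormalHedge, $0\le\sigma'-\sigma\le a$. For RootHedge, $0\le\sigma'-\sigma\le a/8$.
\end{lemma}

\begin{proof}
If $\sigma>0$, the choice of weights gives $\nabla\Phi(R/\sigma)\cdot r=0$. By convexity $\Phi(R'/\sigma)\ge\kappa$, so $\sigma'\ge\sigma$.

The map~\eqref{eq:gauge} is the gauge of a convex set, so it is sublinear. It is also monotone. Since $R'\le R+a\mathbf1$, we get $\sigma'\le\sigma+a\,\sigma(\mathbf1)$. For NormalHedge, $\sigma(\mathbf1)=1/\sqrt2$. For RootHedge, $\Phi(8\cdot\mathbf1)\le e^8$, so $\sigma(\mathbf1)\le1/8$.
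\end{proof}

\begin{lemma}\label{lem:regret}
For NormalHedge, $\Reg_{\epsilon,t}\le\sigma_t\sqrt{2\ln(e/\epsilon)}$. For RootHedge, $\Reg_{\epsilon,t}\le\sigma_tA_\epsilon$.
\end{lemma}

\begin{proof}
We may assume $\Reg_{\epsilon,t}>0$. Let $y=\Reg_{\epsilon,t}/\sigma_t$. At least an $\epsilon$ fraction of the coordinates of $R_t/\sigma_t$ are $y$ or more. For NormalHedge this gives $\epsilon e^{y^2/2}\le e$. For RootHedge it gives
\[
e^8\ge\int_{\theta_\epsilon}^{\theta_\epsilon+1}\exp\Bigl(y-\frac{\theta_\epsilon^2}{2\theta}-\frac\theta2\Bigr)\mu(\theta)\,d\theta\ge\frac{2e^{y-\theta_\epsilon-1/2}}{(2+\theta_\epsilon)^3}\ge\frac{e^{y-\theta_\epsilon}}{(2+\theta_\epsilon)^3}.\qedhere
\]
\end{proof}

Because $L_{A,t}=L_{\epsilon,t}+\Reg_{\epsilon,t}$, solving a quadratic inequality shows that
\begin{equation}\label{eq:quad}
\Reg_{\epsilon,t}\le A\sqrt{L_{A,t}}\quad\text{implies}\quad\Reg_{\epsilon,t}\le A\sqrt{L_{\epsilon,t}}+A^2.
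\end{equation}
So in Theorems~\ref{thm:upper} and~\ref{thm:root} only the bounds on $c_t$ remain to be proved.

\subsection{Bounds on the scale of NormalHedge and proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}

For a round with $\sigma>0$, write $x=R/\sigma$, $X=\max_ix_i$ and $M=\av{g(x)}$. Call a round \emph{regular} if $\sigma>0$ and $\sigma\ge4(X+2)$. This condition does not involve $N$. The first lemma gives the growth of the scale in a regular round.

\begin{lemma}\label{lem:round}
In a regular round,
\[
\frac{\av{g(x)\,r^2\,\ind{R\ge1}}}{4M}\ \le\ c'-c\ \le\ \frac{6\av{g(x)\,r^2\,\ind{R>-1}}}{M}.
\]
\end{lemma}

Next we sort the actions by height. Define
\[
Q_0=\frac{\av{g(x)\,\ell\,\ind{-1<R\le\sigma}}}{M},\qquad Q_j=\frac{\av{g(x)\,\ell\,\ind{2^{j-1}<x\le2^j}}}{M}\quad(j\ge1).
\]
In a single round $Q_j$ can be far larger than the learner's loss. In total it cannot.

\begin{lemma}\label{lem:levels}
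Suppose that rounds $t_0+1,\dots,t$ are regular. Then, summing over these rounds, $\sum Q_0\le4(L_{A,t}+2)$, and $\sum Q_j\le32L_{A,t}$ for each $j\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=L_{A,t}$. If $L\le1$, then $c_t\le L^2\le L\le t$ by Lemma~\ref{lem:mono}. So assume $L>1$.

Up to time $t$ all regrets are at most $L$, so $X\le L/\sigma$. A round that is not regular therefore has $\sigma^2\le4L+8\sigma$, which gives $\sigma\le8+2\sqrt L$. Let $t_0\le t$ be the last such round; round $1$ is one. Then $c_{t_0}\le(9+2\sqrt L)^2\le121L$. By Lemma~\ref{lem:round}, each later round adds at most $6$, so $c_t\le127t$.

In a regular round, $X^2\le X\sigma\le L$. Also $X^2\le2+2\ln N$ by Lemma~\ref{lem:regret}. Let $J$ be the least integer with $4^J\ge\min\{L,2+2\ln N\}$, so that $X\le2^J$. Since $r_i^2\le a+\ell_i$, Lemma~\ref{lem:round} gives
\[
c'-c\le6a+6\sum_{j=0}^JQ_j.
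\]
Summing with Lemma~\ref{lem:levels} yields $c_t\le121L+6L+24(L+2)+192JL$, as required.
\end{proof}

For the lower bound we use the groups of Section~\ref{sec:example}. Call a state \emph{admissible} if $\sigma\ge12b_J$, the regrets to the idle actions are non-positive, and
\[
R^{(k)}\ge-6\sigma\quad\text{and}\quad z_k\le k+2\qquad\text{for }1\le k\le J.
\]
The last condition says that $R^{(k)}\le\sigma(b_k+(k+2)/b_k)$. So none of these conditions can be broken by an increase in $\sigma$.

\begin{lemma}\label{lem:sweep}
There is a constant $\gamma_0\in(0,1]$ for which the following holds.
\begin{enumerate}
\item[(a)] In an admissible state, $1\le x^{(0)}\le2$ and the base has weight at least $2/3$.
\item[(b)] Start the sweeping strategy in an admissible state, and let $\Lambda$ be the loss of the learner since the start. Then the state remains admissible, a group is hit only when the regret to it is at least $1$, and $\Lambda\to\infty$. At all times, $c\ge\gamma_0J\Lambda$.
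\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1$ be a large constant, and let $J$ be the largest integer with $g(b_J)\le N$ and $C_1b_J^3\le L$. If $C$ is large enough, then $J\ge1$. By maximality, either $\ln N=O(b_J^2)$ or $L=O(b_J^3)$. Hence $\ln\min\{L,\ln N\}=O(J)$. If $L\ge\ln^2N$, then $\ln N=O(b_J^2)$ in both cases. The sequence has three stages.

\emph{Reaching an admissible state.} In round $1$, give loss $0$ to the base and $1$ to all other actions. Afterwards $R^{(0)}\ge1/3$, and all other regrets lie in $[-1,0]$. From $\pi_0\phi(x^{(0)})\le e$ we get $x^{(0)}\le2$, so $\sigma\ge1/6$. Measured in units of $s=1/(72b_J)$, this state is admissible.

NormalHedge does not depend on the unit, so Lemma~\ref{lem:sweep} applies to the sweeping strategy with all losses multiplied by $s$. Run it until $\sigma$, in the original units, first reaches $12b_J$. At that point $\sigma\le13b_J$, and the learner has lost at most $1+c/(\gamma_0s)=O(b_J^3)$. We choose $C_1$ so that this is at most $L/4$. The state is now admissible in the original units.

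\emph{Inflating the scale.} Restart the sweeping strategy with unit losses, and stop when the learner's total loss first reaches $L/2$. By Lemma~\ref{lem:sweep},
\[
\sigma\ge\tau:=\sqrt{\gamma_0JL/4}.
\]
Since the scale never decreases, this proves the bound on $c_T$. We have $\tau\ge1$ if $C$ is large. Also $R^{(k)}\ge-1$ for all $k$, since this held after round $1$ and no later hit makes a regret to a group negative.

\emph{Lifting the groups.} For $\lceil b_J\tau\rceil+2$ more rounds, hit the base and every group $k\ge1$ with $R^{(k)}\ge b_k\tau/2$. The regret to a group that is hit does not rise and stays above $-1$. A group that is not hit ends the round with $R^{(k)}\le b_k\sigma$. So the state remains admissible, and the regret to a group that is not hit rises by at least $2/3$. At the end, therefore, $R^{(k)}\ge b_k\tau/2-1$ for $k\ge1$, and $R^{(0)}\ge\sigma\ge\tau$. As $b_0=64$,
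\[
R^{(k)}\ge b_k\tau/64\qquad\text{for }0\le k\le J.
\]
The learner's total loss is at most $L/2+b_J\tau+4$. This is at most $L$, because $b_J\tau\le\sqrt{b_J^3L}\le L/\sqrt{C_1}$.

Finally, let $L\ge\ln^2N$ and $\epsilon\le1/2$. Take the largest $k\in\{0,\dots,J\}$ with $\pi_k\ge\epsilon$. Then $\Reg_{\epsilon,T}\ge R^{(k)}\ge b_k\tau/64$. If $k<J$, then $\ln(1/\epsilon)\le\ln g(b_{k+1})=O(b_k^2)$. If $k=J$, then $\ln(1/\epsilon)\le\ln N=O(b_k^2)$. Since $\ln\ln N=O(J)$, the regret bound follows.
\end{proof}

\subsection{Bounds on the scale of RootHedge and proof of Theorem~\ref{thm:root}}

The proof of Lemma~\ref{lem:levels} uses a separate auxiliary potential for each height, and each of them is charged the learner's whole loss. For RootHedge a single auxiliary potential suffices, and it is charged that loss with coefficient one.

\begin{lemma}\label{lem:quarter}
In every round of RootHedge, $c'-c\le1/4$.
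\end{lemma}

\begin{lemma}\label{lem:amort}
There is a function $H$ of the regret vector, defined when $\sigma>0$, such that $8\sigma\le H\le\max_iR_i+\sigma$, and such that in every round of RootHedge with $\sigma\ge7/8$,
\[
c'-c\le a+2(\sigma'-\sigma)-(H'-H).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:root} and Corollary~\ref{cor:range}]
Lemma~\ref{lem:quarter} gives $c_t\le t/4$. If $\sigma_t\le1$, then $c_t\le\sigma_t\le L_{A,t}$ by Lemma~\ref{lem:mono}. Otherwise let $t_0<t$ be the last time with $\sigma_{t_0}\le1$. Then $\sigma_{t_0}\ge7/8$, and summing Lemma~\ref{lem:amort} gives
\[
c_t\le c_{t_0}+(L_{A,t}-L_{A,t_0})+2(\sigma_t-\sigma_{t_0})+H_{t_0}-H_t.
\]
Here $c_{t_0}\le\sigma_{t_0}$, $H_{t_0}\le L_{A,t_0}+\sigma_{t_0}$ and $H_t\ge8\sigma_t$. Hence $c_t\le L_{A,t}$. The regret bounds follow from Lemma~\ref{lem:regret} and~\eqref{eq:quad}.

For the corollary, subtracting $\min_i\ell_{i,\tau}$ in each round and dividing all losses by $s$ leaves the weights unchanged. This gives the second bound. The proof of Lemma~\ref{lem:quarter} applies to any regret vector, so we may also rescale one round at a time. This gives $c_\tau-c_{\tau-1}\le s_\tau^2/4$, and hence the first bound.
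\end{proof}

\section{Remaining proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:round}}

If $|\xi-x_i|\le1/\sigma$, then~\eqref{eq:logg} gives $|\ln g(\xi)-\ln g(x_i)|\le(X+2)/\sigma\le1/4$. So $g(\xi)$ is within a factor of two of $g(x_i)$.

Let $D=\av{\phi(R'/\sigma)}-e$. The derivative $\phi'$ is locally Lipschitz, with $\phi''(\xi)=g(\xi)\ind{\xi>0}$ for $\xi\ne0$, so Taylor's formula with integral remainder applies. The first-order terms sum to zero by the choice of weights. The segment from $R_i$ to $R_i'$ lies in $[0,\infty)$ if $R_i\ge1$, and in $(-\infty,0]$ if $R_i\le-1$. Therefore
\begin{equation}\label{eq:taylor}
\frac{\av{g(x)r^2\ind{R\ge1}}}{4c}\le D\le\frac{\av{g(x)r^2\ind{R>-1}}}{c}.
\end{equation}

The function $f(v)=\av{\exp(v[R']_+^2/2)}$ is convex and strictly increasing, with $f(1/c')=e$ and $f(1/c)=e+D$. Moreover $vf'(v)=\frac12\av{y^2\phi(y)}$, where $y=\sqrt v\,[R']_+$. By convexity,
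\[
D\le\Bigl(\frac1c-\frac1{c'}\Bigr)f'(1/c)\le\frac{c'-c}{c'}\cdot\frac{\av{g(R'/\sigma)}}2\le\frac{(c'-c)M}{c}.
\]
Together with~\eqref{eq:taylor}, this proves the lower bound.

For the upper bound, let $Q=\av{g(x)r^2\ind{R>-1}}/M\le1$. Put $\bar c=c+6Q$ and $y=[R']_+/\sqrt{\bar c}$. Suppose that $c'>\bar c$. Then $\av{\phi(y)}=f(1/\bar c)>e$, and Jensen's inequality for $z\ln z$ gives
\[
\av{y^2\phi(y)}=2\av{\phi(y)\ln\phi(y)}\ge2\av{\phi(y)}.
\]
Hence $\av{y^2\phi(y)}\ge\frac23\av{g(y)}$. Next, $(1+6/c)^{-1/2}\ge1-3/c$ implies $y_i\ge[x_i]_+-1/\sigma-3X/c$. By~\eqref{eq:logg},
\[
\ln g(y_i)\ge\ln g(x_i)-(X+1)\Bigl(\frac1\sigma+\frac{3X}{\sigma^2}\Bigr)\ge\ln g(x_i)-\frac7{16}.
\]
Thus $\av{g(y)}\ge M/2$, and so $\av{y^2\phi(y)}\ge M/3$. Using convexity again,
\[
D>f(1/c)-f(1/\bar c)\ge\frac{6Q}{c}\cdot\frac{\av{y^2\phi(y)}}2\ge\frac{QM}c.
\]
This contradicts~\eqref{eq:taylor}. \qed

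\subsection{Proof of Lemma~\ref{lem:levels}}

Let $L=L_{A,t}$. Since $g(1)<4$ and $M\ge1$, we have $Q_0\le4\av{\ell\,\ind{R>-1}}$. Fix an action $i$, and consider the last round up to $t$ that starts with $R_i>-1$. At the end of that round its cumulative loss is at most $L+2$. So the sum of $\ell_i\ind{R_i>-1}$ over all rounds up to $t$ is at most $L+2$, which proves the first claim.

Now fix $j\ge1$ and let $b=2^j$. Define
\[
h(\xi)=g(\min\{\xi,b\}),\qquad U=\frac\sigma b\ln\av{h(R/\sigma)}.
\]
When $\sigma$ is the scale of $R$, we have $1\le\av{h(R/\sigma)}\le\min\{M,\,e(1+b^2)\}$. In particular,
\begin{equation}\label{eq:Urange}
0\le\frac1b\ln\av{h(R/\sigma)}\le2.
\end{equation}
We split the change of $U$ in a regular round into three moves.
\begin{itemize}
\item \emph{Subtract $\ell$ from $R$.} No term of the average increases. Suppose that $b/2<x_i\le b$. Then $(\ln h)'\ge b/2-1/\sigma\ge b/4$ on $(x_i-1/\sigma,x_i)$, and $b/\sigma\le2X/\sigma\le1/2$. So the term $h(x_i)=g(x_i)$ is multiplied by at most $e^{-b\ell_i/(4\sigma)}\le1-b\ell_i/(8\sigma)$. Since $\av{h(x)}\le M$, the value of $U$ falls by at least $Q_j/8$.
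\item \emph{Add $a$ to every coordinate.} The function $\ln h$ is $(b+1)$-Lipschitz, so $U$ rises by at most $2a$.
\item \emph{Replace $\sigma$ by $\sigma'$.} Since $h$ is non-decreasing and is constant on $(-\infty,0]$, we have $\av{h(R'/\sigma')}\le\av{h(R'/\sigma)}$. By~\eqref{eq:Urange} applied to $R'$, the value of $U$ rises by at most $2(\sigma'-\sigma)$.
\end{itemize}
By~\eqref{eq:Urange}, $U$ is at most $2\sigma_{t_0}$ at the start and is non-negative at the end. Summing over the rounds gives $\frac18\sum Q_j\le2L+2\sigma_t$. Finally, $\sigma_t\le L$ by Lemma~\ref{lem:mono}. \qed

\subsection{Proof of Lemma~\ref{lem:sweep}}

Let $k\ge1$ and $|z|\le k+2$, so that $|z|/b_k\le3/256$. By~\eqref{eq:logg}, $(\ln g)'$ differs from $b_k$ by at most $2$ between $b_k$ and $b_k+z/b_k$. Since $1\le\pi_kg(b_k)\le2$, it follows that
\begin{equation}\label{eq:mass}
\tfrac12e^z\le\pi_k\,g(b_k+z/b_k)\le3e^z\qquad\text{for }|z|\le k+2.
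\end{equation}

\paragraph{Part (a).}
The functions $\phi$ and $\phi'$ are non-decreasing, and for $\xi>0$ they satisfy $\phi'(\xi)\le g(\xi)/\xi$ and $\phi(\xi)\le g(\xi)/\xi^2$. In an admissible state, therefore,
\[
\sum_{k\ge1}\pi_k\phi'(x^{(k)})\le\sum_{k\ge1}\frac{3e^{k+2}}{b_k}<1,\qquad\sum_{k\ge1}\pi_k\phi(x^{(k)})\le\sum_{k\ge1}\frac{3e^{k+2}}{b_k^2}<\frac1{256}.
\]
The idle actions have weight zero and contribute at most $1/2$ to $\av{\phi(x)}=e$. So $2\le\pi_0\phi(x^{(0)})\le e$. This gives $1\le x^{(0)}\le2$ and $\pi_0\phi'(x^{(0)})\ge2$, which proves (a). We also note that $\pi_0g(x^{(0)})\le5e$. Finally, $X\le b_J+1$, so a round that starts in an admissible state is regular.

\paragraph{Admissibility is preserved.}
A group with $z_k\ge k+1$ belongs to $S$, so the regret to it does not rise. For any other group, $z_k$ rises by at most $b_k/\sigma\le1$ before the scale is updated. Hence $z_k\le k+2$ persists. A group in $S$ has $z_k>-k$, so $x^{(k)}\ge1$, and the base has $x^{(0)}\ge1$. So a group is hit only when the regret to it is at least $\sigma\ge1$, and the lower bounds on $R^{(k)}$ persist. The regrets to idle actions never rise.

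In every round some action with $x_i\ge1$ is hit, while $X\le b_J+1$. The learner's loss per round is thus bounded below by a positive number that depends only on $N$ and $J$. Hence $\Lambda\to\infty$.

\paragraph{Hitting the group under the pointer raises the scale.}
Consider a round in which $j\in S$, and let $G=\sum_{k\in S}\pi_kg(x^{(k)})$. Since $z_j>j$, \eqref{eq:mass} gives $G\ge e^j/2$. Groups $1\le k<j$ have $z_k<k+1$, and groups $k>j$ outside $S$ have $z_k\le2j-k$. By~\eqref{eq:mass} and the monotonicity of $g$,
\[
M-G\le1+5e+3\sum_{1\le k<j}e^{k+1}+3\sum_{k>j}e^{2j-k}=O(e^j).
\]
The base is not hit, so $a\le1/3$, and $r_i^2\ge4/9$ on the groups in $S$. Lemma~\ref{lem:round} now gives
\begin{equation}\label{eq:gain}
c'-c\ge\frac{G}{9M}\ge\gamma_1
\end{equation}
for a constant $\gamma_1>0$.

\paragraph{The gain from a sweep.}
Fix a time at which the bound $c\ge\gamma_0J\Lambda$ is to be proved, and consider the rounds up to that time. A \emph{sweep} is a maximal run of these rounds in which the base is not hit. The pointer does not increase during a sweep, and we call its last value the \emph{order} of the sweep. A sweep is \emph{complete} if it is followed by a round in which the base is hit. Only the last sweep can be incomplete.

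Take a complete sweep of order $j$, and consider the part of it during which the pointer equals $j$. Let $\sigma_-$ and $\sigma_+$ be the scales at the start and the end of this part, let $\Delta=\sigma_+^2-\sigma_-^2$, and let $n$ be the number of times group $j$ is hit in it. At the start, $z_j\ge j+1$. At the end, $z_j\le j$, since otherwise the sweep would continue.

With $\beta=b_j+(j+1)/b_j$, the regret $R^{(j)}$ thus falls from at least $\beta\sigma_-$ to at most $(\beta-1/b_j)\sigma_+$. It falls only when the group is hit, and then by at most $1$. Since $\beta\le\sigma_-$,
\[
n\ge\frac{\sigma_+}{b_j}-\beta(\sigma_+-\sigma_-)\ge\frac{\sigma_+}{b_j}-\Delta.
\]
By~\eqref{eq:gain}, $\Delta\ge\gamma_1n$. So the sweep raises $c$ by at least $\gamma_2\sigma_+/b_j$, where $\gamma_2=\gamma_1/(1+\gamma_1)$.

\paragraph{The cost of a sweep.}
Let $W=\sum_{k=1}^JR^{(k)}$. Take any sweep, complete or not, with order $j$ and initial scale $\sigma_*$. Groups $k<j$ are not hit in it, and the regret to a group that is not hit does not fall. A group $k\ge j$ starts with $R^{(k)}\le\sigma_*(b_k+(k+2)/b_k)$. It is hit only when $R^{(k)}>\sigma_*(b_k+(2j-k)/b_k)$, because the pointer is at least $j$ and the scale is at least $\sigma_*$. So the net fall of $R^{(k)}$ over the sweep is at most
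\[
\frac{\sigma_*(2(k-j)+2)}{b_k}+1\le\frac{\sigma_*(2(k-j)+3)}{b_k}.
\]
Since $\sum_{m\ge0}(2m+3)4^{-m}<5$, the net fall of $W$ is at most $5\sigma_*/b_j$. For a complete sweep, this is at most $5/\gamma_2$ times the increase of $c$ during the sweep.

\paragraph{Summing up.}
Let $\sigma$ and $c$ be the values at the fixed time, and let $n_0$ be the number of rounds in which the base was hit. Each of these rounds raises $W$ by at least $2J/3$. All the sweeps together lower it by at most $5c/\gamma_2+\sigma$. At the start $W\ge-6J\sigma$, and at the end $W\le2b_J\sigma$. Since $\sigma\ge12b_J\ge12J$,
\[
\tfrac23Jn_0\le2b_J\sigma+6J\sigma+5c/\gamma_2+\sigma=O(c).
\]
The loss $\Lambda$ equals $n_0$ plus the change in $R^{(0)}$, so $\Lambda\le n_0+2\sigma$ by part (a). Therefore $J\Lambda=O(c)$. \qed

\subsection{A common step for Lemmas~\ref{lem:quarter} and~\ref{lem:amort}}

From here on the algorithm is RootHedge. Consider a round with $\sigma>0$, and let $\Delta=c'-c\ge0$. We substitute $\theta=\sigma\eta$ in~\eqref{eq:root}, so that $\eta$ is an ordinary learning rate. Define
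\[
Y(\eta)=\frac1\eta\ln\av{e^{\eta R}}-\frac{\eta c}2,\qquad\nu_\sigma(d\eta)=\sigma\mu(\sigma\eta)\,d\eta.
\]
The equation for the scale becomes
\begin{equation}\label{eq:level}
\sigma\ln\int e^{Y/\sigma}d\nu_\sigma=8\sigma.
\end{equation}
Let $w$ be the probability measure on $\eta$ proportional to $e^{Y/\sigma}\nu_\sigma$. Let $q_\eta$ be the distribution on actions with $q_{\eta,i}\propto e^{\eta R_i}$. Its expected loss and its mix loss are
\[
a_\eta=\sum_iq_{\eta,i}\ell_i,\qquad m_\eta=-\frac1\eta\ln\sum_iq_{\eta,i}e^{-\eta\ell_i}.
\]
By~\eqref{eq:weights}, $a=\E_w[a_\eta]$. If $Y'$ denotes the function $Y$ after the round, then
\[
Y'=Y+a-u,\qquad\text{where }u(\eta)=m_\eta+\eta\Delta/2.
\]
We also set $v=\sigma(1-e^{-u/\sigma})$.

\begin{lemma}\label{lem:step}
Let $\omega,\omega'$ be non-zero finite measures on $(0,\infty)$. Suppose that $\omega'\le(\sigma'/\sigma)\,\omega$ and that $\omega'$ has total mass at most $Z$. Let $\E$ denote expectation under the probability measure proportional to $e^{Y/\sigma}\omega$. Then
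\[
\sigma'\ln\int e^{Y'/\sigma'}d\omega'-\sigma\ln\int e^{Y/\sigma}d\omega\le(1+\ln Z)(\sigma'-\sigma)+\sigma\ln\E\bigl[e^{(a-u)/\sigma}\bigr],
\]
and the last term is at most $a-\E[v]$.
\end{lemma}

\begin{proof}
By H\"older's inequality,
\[
\int e^{Y'/\sigma'}d\omega'\le Z^{1-\sigma/\sigma'}\Bigl(\int e^{Y'/\sigma}d\omega'\Bigr)^{\sigma/\sigma'}\le Z^{1-\sigma/\sigma'}\Bigl(\frac{\sigma'}\sigma\int e^{Y'/\sigma}d\omega\Bigr)^{\sigma/\sigma'}.
\]
Take logarithms, multiply by $\sigma'$, and use $\sigma\ln(\sigma'/\sigma)\le\sigma'-\sigma$. This gives the first claim. The last term equals $a+\sigma\ln(1-\E[v]/\sigma)$, which is at most $a-\E[v]$.
\end{proof}

Since $\mu$ is decreasing, the lemma applies to $\nu_\sigma$ and $\nu_{\sigma'}$ with $Z=1$. By~\eqref{eq:level} its left side is then $8(\sigma'-\sigma)$, and so
\begin{equation}\label{eq:master}
7(\sigma'-\sigma)\le\sigma\ln\E_w\bigl[e^{(a-u)/\sigma}\bigr]\le a-\E_w[v].
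\end{equation}

\subsection{Proof of Lemma~\ref{lem:quarter}}

If $\sigma=0$, then $c'\le1/64$ by Lemma~\ref{lem:mono}. So let $\sigma>0$, and suppose that $\Delta>1/4$. Hoeffding's lemma states that $\ln\E e^{s(\xi-\E\xi)}\le s^2/8$ for a random variable $\xi\in[0,1]$ and any real $s$. It gives $m_\eta\ge a_\eta-\eta/8$, and hence $u\ge a_\eta$. Applying it again in~\eqref{eq:master},
\[
7(\sigma'-\sigma)\le\sigma\ln\E_w\bigl[e^{(a-a_\eta)/\sigma}\bigr]\le\frac1{8\sigma}.
\]
Then $\Delta=2\sigma(\sigma'-\sigma)+(\sigma'-\sigma)^2\le1/28+1/64$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:amort}}

The plan is to bound $\Delta$ by the average of $v$ under a reweighting of $w$, and then to let that average telescope. For each $\eta>0$ put
\[
\zeta=\eta+3/\sigma,\qquad\rho=\min\{2,\,1+\zeta/6\},\qquad\lambda=\rho\zeta.
\]

\paragraph{A pointwise inequality.}
Let $\sigma\ge7/8$. We claim that for every $\eta$,
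\begin{equation}\label{eq:pointwise}
(1+\lambda/2)\,v\ge a_\eta+\lambda\Delta/2-7(\sigma'-\sigma).
\end{equation}
First, $\zeta/(1-e^{-\zeta})=\zeta/2+(\zeta/2)\coth(\zeta/2)$. The inequalities $e^\zeta\ge1+\zeta$ and $y\coth y\le1+y^2/3$ therefore give
\[
\frac\zeta{1-e^{-\zeta}}\le\min\Bigl\{1+\zeta,\ 1+\frac\zeta2+\frac{\zeta^2}{12}\Bigr\}=1+\frac\lambda2.
\]
Let $B=a_\eta/(1+\lambda/2)$. We use in turn the monotonicity of power means, the convexity of $\ell\mapsto e^{-\zeta\ell}$, and Bernoulli's inequality with exponent $1/(\sigma\zeta)\le1$:
\[
e^{-m_\eta/\sigma}\le\Bigl(\sum_iq_{\eta,i}e^{-\zeta\ell_i}\Bigr)^{1/(\sigma\zeta)}\le\bigl(1-a_\eta(1-e^{-\zeta})\bigr)^{1/(\sigma\zeta)}\le1-\frac{a_\eta(1-e^{-\zeta})}{\sigma\zeta}\le1-\frac B\sigma.
\]
Let $y=\eta\Delta/(2\sigma)$. Since $e^{-y}\le1/(1+y)$,
\[
v\ge\sigma\Bigl(1-\frac{1-B/\sigma}{1+y}\Bigr)=B+\frac{y(\sigma-B)}{1+y}.
\]
Multiplying by $1+\lambda/2$ and using $a_\eta\le1$, we obtain
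\begin{equation}\label{eq:almost}
(1+\lambda/2)\,v\ge a_\eta+\frac{\eta\Delta}2\cdot\frac{1+\lambda/2-1/\sigma}{1+y}.
\end{equation}

We bound the last fraction from below. Since $1\le\rho\le1+\zeta/6$,
\[
\frac\lambda2=\frac{\rho\zeta}6+\frac{\rho\zeta}3\ge(\rho-1)+\frac{\rho\eta}3+\frac1\sigma.
\]
So the numerator is at least $\rho(1+\eta/3)$. From $\sigma\ge7/8$ and $\sigma'-\sigma\le1/8$ we get
\[
\Delta/\sigma\le\tfrac{15}7(\sigma'-\sigma)\le\tfrac{15}{56},
\]
so the denominator is at most $1+\eta/3$. The right side of~\eqref{eq:almost} is therefore at least
\[
a_\eta+\frac{\rho\eta\Delta}2=a_\eta+\frac{\lambda\Delta}2-\frac{3\rho\Delta}{2\sigma}\ge a_\eta+\frac{\lambda\Delta}2-\frac{45}7(\sigma'-\sigma).
\]
This proves~\eqref{eq:pointwise}.

\paragraph{Reweighting.}
Averaging~\eqref{eq:pointwise} under $w$ gives
\[
\E_w[v]+\tfrac12\E_w[\lambda v]\ge a-7(\sigma'-\sigma)+\tfrac12\Delta\,\E_w[\lambda].
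\]
All these expectations are finite, because $0\le v\le\sigma$, $Y\le\max_iR_i$, and $\mu$ has a finite mean. By~\eqref{eq:master}, $\E_w[v]\le a-7(\sigma'-\sigma)$. Hence
\begin{equation}\label{eq:tilt}
\Delta\le\frac{\E_w[\lambda v]}{\E_w[\lambda]}.
\end{equation}

\paragraph{Telescoping.}
For any $\sigma>0$, define
\[
\omega_\sigma=\frac{\sigma\lambda}3\,\nu_\sigma=\rho\Bigl(1+\frac{\sigma\eta}3\Bigr)\nu_\sigma,\qquad H=\sigma\ln\int e^{Y/\sigma}d\omega_\sigma.
\]
Since $\omega_\sigma\ge\nu_\sigma$, equation~\eqref{eq:level} gives $H\ge8\sigma$. Since $\rho\le2$ and $\mu$ has mean $1$, the total mass of $\omega_\sigma$ is at most $8/3<e$. As $Y\le\max_iR_i$, this gives $H\le\max_iR_i+\sigma$.

The density of $\omega_\sigma/\sigma$ is $2\rho(1+\sigma\eta/3)/(1+\sigma\eta)^3$. For fixed $\eta$, both $\rho$ and the remaining factor are non-increasing in $\sigma$. So $\omega_{\sigma'}\le(\sigma'/\sigma)\,\omega_\sigma$, and Lemma~\ref{lem:step} applies with $Z=e$. The measure $e^{Y/\sigma}\omega_\sigma$ is proportional to $\lambda w$. When $\sigma\ge7/8$, we conclude from~\eqref{eq:tilt} that
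\[
H'-H\le2(\sigma'-\sigma)+a-\frac{\E_w[\lambda v]}{\E_w[\lambda]}\le2(\sigma'-\sigma)+a-\Delta.
\]
This is the inequality of the lemma. \qed

\end{document}
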